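# Global Convergence in Neural ODEs: Explicit Widths and Non-Smooth Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Sun, Liu and Gao proved that gradient descent trains a randomly initialized Neural ODE to zero loss if the activation is smooth and the width exceeds an unquantified threshold. We make the width explicit and allow activations with kinks, such as ReLU. For $N$ samples whose limiting Neural Tangent Kernel (NTK) has least eigenvalue $\lambda_0$, width $\tilde O(N^2/\lambda_0^2)$ suffices for smooth activations and $\tilde O(N^4/\lambda_0^4)$ for activations with kinks. The learning rate and the convergence rate can both be arbitrarily close to those of the infinite-width dynamics. For incoherent data we obtain subquadratic widths: $\tilde O(N^{3/2})$ for smooth activations and, with a much smaller learning rate, $\tilde O(N^{7/4})$ for activations with kinks. All weights are trained from the standard Gaussian initialization, and the time horizon is arbitrary. We also prove that the NTK of a smooth Neural ODE converges at the optimal rate $n^{-1/2}$ in the width $n$.

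## 1 Introduction

A Neural ODE (Chen et al., 2018) replaces a stack of layers by a differential equation driven by a single weight matrix. Sharing this matrix saves parameters, but it removes the independence between layers that most convergence proofs use. Gao et al. (2025) dealt with this by approximating the ODE with finite-depth networks and exchanging the limits of depth and width. Their main theorem gives linear convergence of gradient descent for sufficiently wide Neural ODEs with a smooth nonlinear activation.

Their theorem does not say how wide the model must be. Its threshold is the maximum of a term of order $N^3\log(N/\delta)/\lambda_0^3$ and two numbers that come from limit theorems without rates. Explicit widths are known for deep equilibrium models (Ling et al., 2023), but they rely on a contraction property that Neural ODEs lack.

The theorem also excludes ReLU. Its proof compares continuous and discretized gradients, and the authors observe experimentally that for ReLU the difference between these gradients stops decreasing with depth.

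We address both questions for the same model and initialization.

1. We prove finite-width concentration of the NTK. The rate is $n^{-1/2}$ for smooth activations, which is optimal, and $n^{-1/4}$ for activations with kinks (Theorem 1).
2. We prove global convergence at an explicit polynomial width, with or without kinks, for learning rates up to the stability threshold (Theorem 2).
3. For incoherent data, we prove global convergence at subquadratic width (Theorem 3). The proof uses the tensor structure of the gradient and does not require the NTK to stay close to its initial value in operator norm.

The table omits logarithmic factors, and $\Lambda$ is the largest eigenvalue of the limiting NTK.

| Result | Activation | Data | Width | Learning rate |
|---|---|---|---|---|
| Gao et al. (2025) | smooth | general | not quantified | see Remark 2 |
| Theorem 2 | smooth | general | $N^2/\lambda_0^2$ | up to $(2-\varepsilon)/\Lambda$ |
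| Theorem 2 | with kinks | general | $N^4/\lambda_0^4$ | up to $(2-\varepsilon)/\Lambda$ |
| Theorem 3 | smooth | incoherent | $N^{3/2}$ | order $1/N$ |
| Theorem 3 | with kinks | incoherent | $N^{7/4}$ | exponentially small |

Related work is discussed in Appendix H.

## 2 Preliminaries

### 2.1 Neural ODEs

For $x\in\mathbb S^{d-1}$, the model is
$$
f(x;\theta)=\frac{\sigma_v}{\sqrt n}v^\top\phi(h_T),\qquad h_0=\sigma_0Ux,\qquad \dot h_t=A\phi(h_t),\qquad A=\frac{\sigma_w}{\sqrt n}W. \tag{1}
$$
The parameter $\theta=\mathrm{vec}(U,W,v)$ consists of $U\in\mathbb R^{n\times d}$, $W\in\mathbb R^{n\times n}$ and $v\in\mathbb R^n$. Its initial value $\theta^0$ has i.i.d. $\mathcal N(0,1)$ entries. The numbers $\sigma_0,\sigma_w,\sigma_v,T>0$ are arbitrary. Gao et al. write $\sigma_0=\sigma_u/\sqrt d$ and normalize it to one in their convergence proof.

Throughout, the activation has the form
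$$
\phi(z)=\phi_0(z)+\sum_{\zeta\in\mathcal Z}c_\zeta(z-\zeta)_+, \tag{2}
$$
where $\mathcal Z$ is a finite set of kinks and $\phi_0,\phi_0'$ are Lipschitz. We call $\phi$ *smooth* if $\mathcal Z=\emptyset$, which is the case treated by Gao et al. The general class also contains ReLU, leaky ReLU, SELU, hard tanh and hard swish. We write $\phi'$ for the right derivative and set
$$
\omega=2\ \text{ if }\phi\text{ is smooth},\qquad \omega=4\ \text{ otherwise}.
$$

Let $D_t=\mathrm{diag}\,\phi'(h_t)$. The adjoint state $q_t$ is given by
$$
q_t=\frac{\sigma_v}{\sqrt n}M_tv,\qquad M_t=D_T+\int_t^TD_sA^\top M_s\,ds, \tag{3}
$$
and the adjoint method returns
$$
g(x;\theta)=\mathrm{vec}\Big(\sigma_0q_0x^\top,\ \frac{\sigma_w}{\sqrt n}\int_0^Tq_t\phi(h_t)^\top dt,\ \frac{\sigma_v}{\sqrt n}\phi(h_T)\Big). \tag{4}
$$

### 2.2 Neural Tangent Kernel

Given data $(x_i,y_i)_{i\le N}$, let $r(\theta)=(f(x_i;\theta)-y_i)_i$ and $L(\theta)=\frac12\|r(\theta)\|^2$. Let $J(\theta)$ be the matrix with rows $g(x_i;\theta)^\top$. Gradient descent is
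$$
\theta^{k+1}=\theta^k-\eta J(\theta^k)^\top r^k,\qquad r^k=r(\theta^k).
$$
The NTK is $K_\theta(x,\bar x)=\langle g(x;\theta),g(\bar x;\theta)\rangle$. Its limit $K_\infty$ is described in Section 4. We put $H^\infty=[K_\infty(x_i,x_j)]$, $\lambda_0=\lambda_{\min}(H^\infty)$, $\Lambda=\lambda_{\max}(H^\infty)$ and $Q=[x_i^\top x_j]$.

Positive constants $c,C$ may change from line to line and depend only on $\phi,\sigma_0,\sigma_w,\sigma_v,T$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\circ$ is the entrywise product. A bar on a state refers to the input $\bar x$.

## 3 Gradients of Neural ODEs without Smoothness

The forward equation is globally Lipschitz, and (3) is linear with bounded coefficients, so both have unique solutions. However, $f$ need not be differentiable at the iterates. We therefore work with an exact formula for its increments.

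Let $\theta,\theta'$ have states $h_t,h_t'$. Let $\tilde D_t$ be the diagonal matrix of difference quotients of $\phi$ between $h_t$ and $h_t'$, with $\phi'$ used in coordinates where they agree. Define $\tilde q_t$ by (3), using the weights of $\theta$ and the gates $\tilde D_t$. Define $g(x;\theta,\theta')$ by (4), using $\tilde q_t$ and the features $\phi(h_t')$. Then $g(x;\theta,\theta)=g(x;\theta)$.

**Proposition 1.** *For all $\theta,\theta'$,*
$$
f(x;\theta')-f(x;\theta)=\langle g(x;\theta,\theta'),\theta'-\theta\rangle .
$$
*Moreover, $g(x;\theta)=\nabla_\theta f(x;\theta)$ for almost every $\theta$, and for every $\theta$ if $\phi$ is smooth.*

The proof is in Appendix B.

## 4 NNGP and NTK at Finite Width

In this section $\theta=\theta^0$, and all bounds are uniform over inputs and times.

### 4.1 NNGP: Concentration of the Forward Pass

In the infinite-width limit, a hidden coordinate is a centered Gaussian process $u_t(x)$ whose covariance solves
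$$
\mathbb E\,u_t\bar u_s=\sigma_0^2x^\top\bar x+\sigma_w^2\int_0^t\!\!\int_0^s\Sigma^{t',s'}\,ds'dt',\qquad \Sigma^{t,s}=\mathbb E\,\phi(u_t)\phi(\bar u_s). \tag{5}
$$
The Neural Network Gaussian Process (NNGP) kernel is $\Sigma^*=\sigma_v^2\Sigma^{T,T}$.

We need test functions that can approximate a jump. Call a Lipschitz function $\psi$ *$\kappa$-tame* if
$$
|\psi(z)|\le1+|z|,\qquad|\psi'|\le\kappa,\qquad \mathbb E\,\psi'(a\xi)^2\le\kappa\quad\text{for all }a\ge\sigma_0,
$$
where $\xi\sim\mathcal N(0,1)$.

**Proposition 2.** *If $\psi,\chi$ are $\kappa$-tame and $2\le p\le2n$, then*
$$
\big\|n^{-1}\langle\psi(h_t),\chi(\bar h_s)\rangle-\mathbb E\,\psi(u_t)\chi(\bar u_s)\big\|_{L^p}\le C\kappa\sqrt{p/n}.
$$

The proof (Appendix C) deletes the outgoing weights of one neuron, which makes its trajectory conditionally Gaussian. Gaussian integration by parts then controls the deleted feedback.

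### 4.2 NTK: Concentration of the Backward Pass

Put $\dot\Sigma^{t,s}=\mathbb E\,\phi'(u_t)\phi'(\bar u_s)$ and $\mathcal S_k(t)=\{t<t_1<\dots<t_k<T\}$. Define
$$
B^{t,s}=\dot\Sigma^{T,T}\Big(1+\sum_{k\ge1}\sigma_w^{2k}\int_{\mathcal S_k(t)}\int_{\mathcal S_k(s)}\prod_{j=1}^k\dot\Sigma^{t_j,s_j}\Big) \tag{6}
$$
and
$$
K_\infty(x,\bar x)=\sigma_v^2\Big(\Sigma^{T,T}+\sigma_w^2\int_0^T\!\!\int_0^T\Sigma^{t,s}B^{t,s}\,ds\,dt+\sigma_0^2x^\top\bar x\,B^{0,0}\Big).
$$

**Theorem 1.** *For $2\le p\le n$,*
$$
\|K_\theta(x,\bar x)-K_\infty(x,\bar x)\|_{L^p}\le C\Delta_n,\qquad\Delta_n:=(p/n)^{1/\omega}.
$$

The proof is in Appendix D. In particular, for smooth $\phi$, $K_\infty$ is the limiting kernel of Gao et al.

**Remark 1.** The rate $n^{-1/2}$, which Gao et al. observed numerically, cannot be improved. Given $(U,W)$, the value $K_\theta(x,x)$ is a constant plus $v^\top Gv$ with $G\succeq0$. Its variance is therefore at least $2\mathbb E\|G\|_F^2\ge2(\mathbb E\operatorname{tr}G)^2/n$. By Lemma 5 below, $\mathbb E\operatorname{tr}G\ge\sigma_0^2\mathbb E\|q_0\|^2\to\sigma_0^2\sigma_v^2B^{0,0}$. When $x=\bar x$, every term of (6) is nonnegative, so this limit is positive for nonconstant $\phi$.

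## 5 Global Convergence Analysis

**Assumption 1.**

1. *Training set:* the $x_i\in\mathbb S^{d-1}$ are distinct and $|y_i|\le1$. If $\phi$ is odd, no two inputs are antipodal.
2. *Regularity:* $\phi$ has the form (2).
3. *Nonlinearity:* $\phi$ is not affine.

Any other fixed bound on the labels only changes the constants.

**Proposition 3.** *Under Assumption 1, $H^\infty\succeq[\Sigma^*(x_i,x_j)]\succ0$.*

The proof is in Appendix E. From now on we fix $\delta\in(0,1)$ and put
$$
p=2\log(4nN/\delta),\qquad\mathcal B_R=\{\theta:\|\theta-\theta^0\|\le R\}.
$$
"With high probability" means with probability at least $1-CN^2e^{-p}$. This is at least $1-\delta$ once $n\ge C$.

### 5.1 General Data

The following lemma replaces Lipschitz continuity of the gradient.

**Lemma 1.** *Let $p\le n$ and $\varrho=R/\sqrt n\le1$. Put $\Xi=\sqrt p\,\varrho$ if $\phi$ is smooth. Otherwise put $\Xi=\sqrt{p\gamma}$, where $\gamma=\max\{\varrho^{2/3},(p/n)^{1/4}\}$. With high probability, for all $\theta,\theta'\in\mathcal B_R$, all $i$ and all $t$,*
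$$
\|\tilde q_t(x_i;\theta,\theta')-q_t(x_i;\theta^0)\|+\|g(x_i;\theta,\theta')-g(x_i;\theta^0)\|\le C\,\Xi .
$$

**Theorem 2.** *Suppose Assumption 1 holds. Let $\varepsilon\in(0,1)$ and $0<\eta\le(2-\varepsilon)/\Lambda$, and put $\beta_\eta=1-\|I-\eta H^\infty\|^2$. If*
$$
n\ge C_\varepsilon\,p\,(pN/\lambda_0)^{\omega},
$$
*where $C_\varepsilon$ also depends on $\varepsilon$, then with probability at least $1-\delta$ the following hold for all $k$:*

1. $\|\theta^k-\theta^0\|\le C_\varepsilon\sqrt{L(\theta^0)/\lambda_0}$;
2. $L(\theta^k)\le\big(1-(1-\varepsilon)\beta_\eta\big)^kL(\theta^0)$.

Both proofs are in Appendix F. The number $1-\beta_\eta$ is exactly the worst-case loss contraction of the infinite-width recursion $r\mapsto(I-\eta H^\infty)r$. For $\eta\le1/\Lambda$ and $\varepsilon=1/2$, the theorem gives a factor of at most $1-\eta\lambda_0/2$. Gao et al. obtain the factor $1-\eta\lambda_0/16$ and the radius $C\|Q\|^{1/2}\sqrt{L(\theta^0)}/\lambda_0$.

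**Remark 2.** Two of our hypotheses correct their statement. First, they allow antipodal inputs for every activation. For odd $\phi$, such as $\tanh$, we have $f(-x;\theta)=-f(x;\theta)$, so the samples $(x,1)$ and $(-x,1)$ cannot be fitted. Second, their condition $\eta\le1/\|Q\|$ does not ensure $\eta\Lambda<2$. Take $N=1$, $\eta=1$ and $\sigma_v$ so large that $\Lambda>2$. Proposition 1, Theorem 1 and Lemma 1 give $r^1=(1-\Lambda+o(1))r^0$ in probability, so the loss increases.

### 5.2 Subquadratic Width

**Assumption 2.** *Incoherence:* $\|Q^{\circ k_0}-I\|\le1/2$ for some integer $k_0\ge1$.

Under this assumption, constants may also depend on $k_0$. It holds whenever $|x_i^\top x_j|\le(2N)^{-1/k_0}$ for $i\ne j$. For example, independent uniform inputs in dimension $d\ge N^a$ satisfy it with any fixed $k_0>2/a$, with probability tending to one.

Theorem 2 adds the perturbations of $N$ gradients, which costs a factor $N$ in the width. To avoid this, we use that the $W$-block of (4) is an integral of rank-one matrices. Testing it against fixed rank-one matrices produces an entrywise product. In such a product, the perturbation of one factor only has to be small sample by sample.

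We look for a matrix $Y$, of the same shape as $J$ and independent of $\theta$, such that
$$
\|Y\|\le1,\qquad r^\top J(\theta)Y^\top r\ge\sqrt\mu\,\|r\|^2\quad\text{for all }r\in\mathbb R^N,\ \theta\in\mathcal B_R. \tag{7}
$$

**Proposition 4.** *Under Assumptions 1 and 2 there is a constant $\mu\in(0,1]$ with the following property. Let $R=C_1\sqrt{Np}$ for a fixed $C_1$, and suppose*
$$
n\ge p^CN^{3/2}\ \text{ if }\phi\text{ is smooth},\qquad n\ge p^CN^{7/4}\ \text{ otherwise}, \tag{8}
$$
*where $C$ also depends on $C_1$. Then, with high probability, (7) holds for some $Y$. For $\theta=\theta^0$ alone, $n\ge p^CN$ suffices.*

Condition (7) yields convergence when
$$
\eta\le\frac{c}{N+L(\theta^0)}\ \text{ if }\phi\text{ is smooth},\qquad\eta\le\frac{\exp(-C(N/\mu)^5)}{1+L(\theta^0)}\ \text{ otherwise}. \tag{9}
$$
With kinks, a single step need not decrease the loss. We instead prove a decrease over blocks of steps, by finding a scale at which the trajectory is almost piecewise linear.

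**Theorem 3.** *Suppose Assumptions 1 and 2 hold, the width satisfies (8), and $\eta>0$ satisfies (9) with the constant $\mu$ of Proposition 4. With probability at least $1-\delta$, for all $k$:*

1. $\|\theta^k-\theta^0\|\le C\sqrt{L(\theta^0)}$;
2. $L(\theta^k)\le2(1-\eta\mu/4)^kL(\theta^0)$.

The block argument also gives quadratic width for ReLU on general data.

**Corollary 1.** *Under Assumption 1, let $\mu=\frac14\min\{1,\lambda_{\min}[\Sigma^*(x_i,x_j)]\}$. If $n\ge CpN^2/\mu^2$ and (9) holds, then with probability at least $1-\delta$, $L(\theta^k)\le2(1-\eta\mu/4)^kL(\theta^0)$ for all $k$.*

These three results are proved in Appendix G.

## 6 Conclusions

Gradient descent trains Neural ODEs at polynomial width, even when the activation has kinks, and at subquadratic width on incoherent data. We do not claim that the exponents $3/2$ and $7/4$ are optimal, and we have not optimized the dependence on $T$ or $\sigma_0$. It remains open whether nearly linear width suffices for training, and whether ReLU admits subquadratic width with a polynomially small learning rate.

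## References

- A. Agazzi, E. Mosig García, D. Trevisan. Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290, 2026.
- M. Arnese, K. Hu. Quantitative propagation of chaos and universality for asymmetric Langevin spin glass dynamics. arXiv:2604.05234, 2026.
- M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. *NeurIPS*, 2022.
- R. T. Q. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.
- A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. *NeurIPS*, 2016.
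- J. R. Dorronsoro. A characterization of potential spaces. *Proc. AMS*, 1985.
- S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
- T. Gao, S. Sun, H. Liu, H. Gao. Global convergence in Neural ODEs: impact of activation functions. *ICLR*, 2025. arXiv:2509.22436.
- R. Horn, C. Johnson. *Topics in Matrix Analysis*. Cambridge, 1991.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. *NeurIPS*, 2018.
- J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.
- Z. Ling, X. Xie, Q. Wang, Z. Zhang, Z. Lin. Global convergence of over-parameterized deep equilibrium models. *AISTATS*, 2023.
- P. Marion, Y.-H. Wu, M. Sander, G. Biau. Implicit regularization of deep residual networks towards neural ODEs. *ICLR*, 2024.
- A. Munteanu, S. Omlor, Z. Song, D. Woodruff. Bounding the width of neural networks via coupled initialization. *ICML*, 2022.
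- Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. *ICML*, 2021.
- Q. Nguyen, M. Mondelli, G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. *ICML*, 2021.
- D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2006.
- S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- *Quantitative limits of tensor programs for backward passes and gradient descent.* arXiv:2612.37191, 2026.
- I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.*, 1942.
- H. Sompolinsky, A. Crisanti, H.-J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.*, 1988.
- C. Song, A. Ramezani-Kebrya, T. Pethick, A. Eftekhari, V. Cevher. Subquadratic overparameterization for shallow neural networks. *NeurIPS*, 2021.
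- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- N. Wiener. Tauberian theorems. *Ann. of Math.*, 1932.

## Appendix A. Useful Mathematical Results

Below, $w$ is a standard Gaussian vector.

**(F1) Gaussian concentration** (Pisier, 1986). For locally Lipschitz $F$ and $p\ge2$,
$$
\|F(w)-\mathbb EF(w)\|_{L^p}\le C\sqrt p\,\big\|\|\nabla F(w)\|\big\|_{L^p}.
$$

**(F2) Divergence inequality** (Nualart, 2006, §1.3). For a $C^1$ vector field $V$,
$$
\mathbb E(w^\top V(w)-\operatorname{tr}\nabla V(w))^2\le\mathbb E\|V\|^2+\mathbb E\|\nabla V\|_F^2 .
$$

**(F3) Gaussian conditioning** (Bolthausen, 2014; Bayati and Montanari, 2011). Suppose each $z_j$ is a function of $U,Wz_1,\dots,Wz_{j-1}$. Let $P$ project onto the span of $z_1,\dots,z_m$, and let $\tilde W$ be an independent copy of $W$. Then $W(I-P)+\tilde WP$ is a standard Gaussian matrix independent of $(U,Wz_1,\dots,Wz_m)$.

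**(F4) Hermite polynomials.** Let $\mathrm{He}_k$ be the orthonormal Hermite polynomials. If $\xi,\bar\xi$ are standard Gaussians with correlation $\rho$, then $\mathbb E[\mathrm{He}_k(\bar\xi)\mid\xi]=\rho^k\mathrm{He}_k(\xi)$. For Lipschitz $\psi,\chi$ and $|\rho|<1$, we have $\partial_\rho\mathbb E\psi(\xi)\chi(\bar\xi)=\mathbb E\psi'(\xi)\chi'(\bar\xi)$.

**(F5) Schoenberg's theorem** (1942). A continuous function of $x^\top\bar x$ that is positive semidefinite on spheres of every dimension is a power series with nonnegative summable coefficients.

**(F6) Wiener's theorem** (1932). If $k\in L^1(\mathbb R)$ has nowhere vanishing Fourier transform, $\psi$ is bounded and $k*\psi=0$, then $\psi=0$ almost everywhere.

**(F7) Matrix Chernoff bound** (Tropp, 2012). If $G_a\succeq0$ are independent $N\times N$ matrices with $\|G_a\|\le b$ and $\|\sum_a\mathbb EG_a\|\le2$, then $\mathbb P(\|\sum_aG_a\|>16)\le Ne^{-1/b}$.

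**(F8) Entrywise products** (Horn and Johnson, 1991, Ch. 5). Let $\mathrm{row}(E)$ and $\mathrm{col}(E)$ be the largest Euclidean norms of a row and of a column of $E$. Then $\|E\circ F\|\le\mathrm{row}(E)\,\mathrm{col}(F)$. If $F\succeq0$, then also $\|E\circ F\|\le\|E\|\max_iF_{ii}$.

## Appendix B. Estimates for the Forward and Backward ODEs

Let $\nu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. We write $\Gamma$ for any quantity $e^{C(1+m)}$, where $m\sqrt n$ is the largest of the norms $\|W\|,\|v\|,\|Ux\|$ over the boundedly many weights and inputs under discussion. For Gaussian weights, $\mathbb P(m>C+s)\le Ce^{-cns^2}$. Hence
$$
\|\Gamma\|_{L^p}\le C\qquad\text{for }p\le4n.
$$

Since $\|\phi(h)\|\le C(\sqrt n+\|h\|)$, Grönwall's inequality gives
$$
\begin{gathered}
\|h_t\|+\|\phi(h_t)\|+\|\dot h_t\|\le\Gamma\sqrt n,\qquad \|M_t\|+\|\tilde q_t\|+\|g(x;\theta,\theta')\|\le\Gamma,\\
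\|h_t-h_t'\|\le\Gamma\|\theta-\theta'\|.
\end{gathered} \tag{10}
$$
Euler's method with $\ell$ steps has local error $\Gamma\sqrt n/\ell^2$. Its piecewise constant interpolation $\hat h_t$ therefore satisfies $\|\hat h_t-h_t\|\le\Gamma\sqrt n/\ell$. These bounds use only that $\phi$ is Lipschitz.

If $\dot z_t=AD_tz_t+b_t$, differentiating $q_t^\top z_t$ gives
$$
q_T^\top z_T=q_0^\top z_0+\int_0^Tq_t^\top b_t\,dt. \tag{11}
$$

**Proof of Proposition 1.** The difference $z=h'-h$ solves $\dot z=A\tilde D z+(A'-A)\phi(h')$, and
$$
f(x;\theta')-f(x;\theta)=\tilde q_T^\top z_T+\sigma_vn^{-1/2}(v'-v)^\top\phi(h_T').
$$
Applying (11) with $\tilde D,\tilde q$ proves the identity.

For fixed $W$ and $t$, the map $h_0\mapsto h_t$ is bi-Lipschitz. By Fubini's theorem, for almost every $\theta$ no coordinate of $h_t$ lies in $\mathcal Z$ for $\nu$-almost every $t$. At such $\theta$, dominated convergence and Grönwall's inequality give $g(x;\theta,\theta')\to g(x;\theta)$ as $\theta'\to\theta$. This proves differentiability. ∎

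We also need an expansion around a third point.

**Lemma 2.** *Let $\theta^a,\theta^b,\theta$ have states $h^a,h^b,h$. Put $s=\|\theta^a-\theta\|+\|\theta^b-\theta\|$ and*
$$
e_t^\zeta=(h_t^b-\zeta)_+-(h_t^a-\zeta)_+-\mathbf 1\{h_t\ge\zeta\}\circ(h_t^b-h_t^a).
$$
*Then*
$$
|f(x;\theta^b)-f(x;\theta^a)-\langle g(x;\theta),\theta^b-\theta^a\rangle|\le\Gamma\Big(s^2+\sum_{\zeta\in\mathcal Z}\int\|e_t^\zeta\|\,d\nu\Big).
$$

*Proof.* Let $z=h^b-h^a$. By (2) and (10),
$$
\phi(h_t^b)-\phi(h_t^a)=D_tz_t+\sum_\zeta c_\zeta e_t^\zeta+O(\Gamma s^2)
$$
in Euclidean norm. Expanding the products $A^b\phi(h^b)$ and $A^a\phi(h^a)$ around $(A,\phi(h))$ gives
$$
\dot z_t=AD_tz_t+(A^b-A^a)\phi(h_t)+O\Big(\Gamma s^2+\Gamma\sum_\zeta\|e_t^\zeta\|\Big).
$$
Expand the output layer in the same way and apply (11). ∎

## Appendix C. NNGP at Finite Width

**Lemma 3.** *Let $\psi,\chi$ be $\kappa$-tame, and let $F(S)=\mathbb E\psi(u)\chi(\bar u)$ for $(u,\bar u)\sim\mathcal N(0,S)$. If the covariance matrices $S,S'$ have diagonal entries at least $\sigma_0^2$, then*
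$$
|F(S)-F(S')|\le C\kappa(1+\|S\|+\|S'\|)\|S-S'\|.
$$

*Proof.* On this convex set of matrices, the standard deviations $a,b$ and the correlation $\rho$ are $C$-Lipschitz functions of $S$. Tameness gives $|\partial_aF|\le\kappa(1+b)$ and $|\partial_bF|\le\kappa(1+a)$. By (F4) and Cauchy–Schwarz, $|\partial_\rho F|\le\kappa ab$. ∎

The lemma shows that (5) has a unique continuous solution on any finite set of inputs. Indeed, the Picard iterates starting from $\sigma_0^2x^\top\bar x$ are covariance kernels. Their diagonals lie in $[\sigma_0^2,C]$, by the linear growth of $\phi$ and Grönwall's inequality. By Lemma 3, the $j$th successive difference is at most $C^j/j!$. The same estimate gives uniqueness.

Let $\Pi=I-e_1e_1^\top$, and let $h^\circ$ solve (1) with $W\Pi$ in place of $W$. Put
$$
m_t=\int_0^t\phi(h_s)\,ds,\qquad m_t^\circ=\Pi\int_0^t\phi(h_s^\circ)\,ds,\qquad V_t=m_t-m_t^\circ.
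$$
Coordinates $2,\dots,n$ of $h^\circ$ form a closed system, so $m_t^\circ$ does not depend on the first rows of $U$ and $W$. If $w^\top$ is the first row of $W$, then
$$
h_{t,1}^\circ=\sigma_0(Ux)_1+\frac{\sigma_w}{\sqrt n}w^\top m_t^\circ,\qquad h_{t,1}-h_{t,1}^\circ=\frac{\sigma_w}{\sqrt n}w^\top V_t. \tag{12}
$$

**Lemma 4.** *We have $\mathbb E\,\Gamma^2\|V_t\|^2\le C$ and $\|h_{t,1}-h_{t,1}^\circ\|_{L^2}\le C/\sqrt n$.*

*Proof.* The derivative of $h-h^\circ$ is $A\Pi(\phi(h)-\phi(h^\circ))+Ae_1\phi(h_{t,1})$. Hence $\|V_t\|\le\Gamma\int_0^T|\phi(h_{s,1})|\,ds$. The neurons are exchangeable and $\Gamma$ is invariant under permuting them, so
$$
\mathbb E\,\Gamma^2\phi(h_{s,1})^2=n^{-1}\mathbb E\,\Gamma^2\|\phi(h_s)\|^2\le C.
$$
This proves the first bound.

For the second, assume first that $\phi\in C^1$. Let $\mathcal R(s,s')$ be the propagator of $\dot z=AD_tz$, so that $\|\mathcal R\|\le\Gamma$. Since $m_t^\circ$ does not depend on $w$,
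$$
\nabla_wV_t=\frac{\sigma_w}{\sqrt n}\int_0^t\!\!\int_0^sD_s\mathcal R(s,s')e_1\phi(h_{s'})^\top ds'ds .
$$
The integrand has rank one, so $\|\nabla_wV_t\|_*\le\Gamma$. This bounds both the trace and the Frobenius norm, and (F2) gives $\|w^\top V_t\|_{L^2}\le C$. Now use (12). The constant depends on $\phi$ only through $|\phi(0)|$ and its Lipschitz constant. Mollification and Fatou's lemma therefore extend the bound to Lipschitz $\phi$. ∎

**Proof of Proposition 2.** Let $X=n^{-1}\langle\psi(h_t),\chi(\bar h_s)\rangle$. By (10), $\|\nabla_\theta X\|\le\Gamma\kappa/\sqrt n$, so (F1) gives
$$
\|X-\mathbb EX\|_{L^p}\le C\kappa\sqrt{p/n}. \tag{13}
$$
By exchangeability, $\mathbb EX=\mathbb E\psi(h_{t,1})\chi(\bar h_{s,1})$ and $\|h_{t,1}\|_{L^2}\le C$. By Lemma 4, replacing $h,\bar h$ by $h^\circ,\bar h^\circ$ changes this expectation by at most $C\kappa/\sqrt n$.

Condition on rows $2,\dots,n$ of $U$ and $W$. By (12), the pair $(h^\circ_{t,1},\bar h^\circ_{s,1})$ is centered Gaussian with covariance
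$$
S^\circ=\sigma_0^2\,\mathrm{Gram}(x,\bar x)+\sigma_w^2n^{-1}\mathrm{Gram}(m_t^\circ,\bar m_s^\circ).
$$
Let $S$ be the covariance of $(u_t,\bar u_s)$. Since $\|S^\circ\|\le\Gamma$, Lemma 3 gives
$$
|\mathbb EX-\mathbb E\psi(u_t)\chi(\bar u_s)|\le C\kappa\big(n^{-1/2}+\|S^\circ-S\|_{L^2}\big). \tag{14}
$$

Let $e(\tau)$ be the supremum of $\|n^{-1}\langle\phi(h_t),\phi(\bar h_s)\rangle-\Sigma^{t,s}\|_{L^2}$ over all pairs of inputs and all $t,s\le\tau$. By Lemma 4, replacing $m^\circ$ by $m$ in $S^\circ$ costs $C/\sqrt n$ in $L^2$. Comparing with (5),
$$
\|S^\circ-S\|_{L^2}\le Cn^{-1/2}+C\int_0^{\max(t,s)}e(\tau)\,d\tau. \tag{15}
$$
A constant multiple of $\phi$ is $1$-tame. Thus (13)–(15) give $e(\tau)\le Cn^{-1/2}+C\int_0^\tau e$, and so $e(T)\le C/\sqrt n$. Substituting this into (15) and (14) proves the proposition. ∎

## Appendix D. NTK at Finite Width

### D.1 The Gates

Let $\pi_t(\gamma)$ be the fraction of coordinates of $h_t$ within distance $\gamma\le1$ of $\mathcal Z$. Up to constant factors, the functions
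$$
\chi_\gamma(z)=\min\{1,(2-\operatorname{dist}(z,\mathcal Z)/\gamma)_+\},\qquad\psi_\gamma(z)=\frac{\phi(z+\gamma)-\phi(z)}\gamma
$$
are $\gamma^{-1}$-tame. Indeed, they are bounded, and their derivatives are $O(1/\gamma)$ on a set of length $O(\gamma)$ and $O(1)$ elsewhere.

The variable $u_t$ has bounded density, and $\pi_t(\gamma)\le n^{-1}\|\chi_\gamma(h_t)\|^2$. Proposition 2 therefore gives
$$
\|\pi_t(\gamma)\|_{L^{2p}}\le C\gamma\qquad\text{for }(p/n)^{1/4}\le\gamma\le1. \tag{16}
$$
Also,
$$
\|n^{-1}\operatorname{tr}(D_t\bar D_s)-\dot\Sigma^{t,s}\|_{L^p}\le C\Delta_n. \tag{17}
$$
For smooth $\phi$, this is Proposition 2 applied to a multiple of $\phi'$. Otherwise apply it to $\psi_\gamma$ with $\gamma=\Delta_n$, and use (16) together with
$$
|\psi_\gamma(z)-\phi'(z)|\le C\gamma+C\mathbf 1\{\operatorname{dist}(z,\mathcal Z)\le\gamma\}.
$$

Finally, let $\tilde D$ be the matrix of difference quotients between two vectors, each within $\varrho\sqrt n$ of $h_t$. For $j=1,2$,
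$$
n^{-1}\operatorname{tr}|\tilde D-D_t|^j\le C\varrho^j+C\big(\pi_t(\gamma)+\varrho^2/\gamma^2\big), \tag{18}
$$
where the bracket is absent for smooth $\phi$. The first term comes from $\phi_0$. The kinks contribute only in coordinates that start within $\gamma$ of $\mathcal Z$ or move by more than $\gamma$, and at most $2n\varrho^2/\gamma^2$ coordinates move that far.

### D.2 The Adjoint State

**Lemma 5.** *Let $2\le p\le n$, and let $G$ be a diagonal matrix depending only on $U$, with $\|G\|\le1$. Then*
$$
\|q_t^\top\bar q_s-\sigma_v^2B^{t,s}\|_{L^p}\le C\Delta_n,\qquad\Big\|\frac{v^\top Gq_t}{\sqrt n}-\frac{\sigma_v}n\operatorname{tr}(GD_T)\Big\|_{L^p}\le C\Delta_n .
$$

*Proof.* We have $q_t^\top\bar q_s=\sigma_v^2n^{-1}v^\top M_t^\top\bar M_sv$, and $v$ is independent of both matrices. By (F1), we may replace this by $\sigma_v^2n^{-1}\operatorname{tr}(M_t^\top\bar M_s)$ at cost $C\sqrt{p/n}$.

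*Step 1: decoupling.* Run Euler's method on both inputs with $\ell=\lceil\sqrt n\rceil$ steps, and let $\hat D_t=\mathrm{diag}\,\phi'(\hat h_t)$. This uses $2\ell$ products with $W$. By (F3), there is a standard Gaussian matrix $\hat W$, independent of $U$ and of both Euler trajectories, with $\operatorname{rank}(W-\hat W)\le2\ell$.

Define $\hat M_t$ by (3), using $\hat D_t$ and $\hat A=\sigma_w\hat W/\sqrt n$. Grönwall's inequality in the nuclear norm gives
$$
n^{-1}\|M_t-\hat M_t\|_*\le\Gamma\Big(\frac\ell n+\int n^{-1}\operatorname{tr}|D_s-\hat D_s|\,d\nu\Big).
$$
Apply (18) with $\varrho=\Gamma/\ell$ and $\gamma=(p/n)^{1/4}$, followed by (16). The right side is at most $C\Delta_n$ in $L^p$, also after multiplication by $\Gamma$. So it suffices to study
$$
X=n^{-1}\operatorname{tr}\big(\hat M_t(x)^\top\hat M_s(\bar x)\big).
$$
The same estimate shows that (17) holds for the Euler gates. Given these gates, $\|\nabla_{\hat W}X\|_F\le\Gamma/\sqrt n$. By (F1), we may replace $X$ by its conditional mean.

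*Step 2: the conditional mean.* Expand
$$
\hat M_t=\sum_{k\ge0}\int_{\mathcal S_k(t)}\hat D_{t_1}\hat A^\top\cdots\hat D_{t_k}\hat A^\top\hat D_T .
$$
The series is dominated by $\Gamma$, so expectations can be taken termwise. Terms of orders $k$ and $l$ contribute to $X$ a sum over two directed walks on $\{1,\dots,n\}$, of lengths $k$ and $l$, with a common start and a common end.

Wick's formula pairs their $k+l=2m$ steps, identifying the heads and the tails of paired steps. The result is a connected directed multigraph with $m$ edges. If it has $j$ vertices, the pairing contributes at most $C^{2m+2}n^{j-m-1}$.

We have $j\le m+1$, with equality only for a tree. In a tree, a walk that respects the orientations cannot backtrack, so it is the unique path between its endpoints. Thus equality forces $k=l$, with the steps paired in order. These pairings sum to the series (6), with $n^{-1}\operatorname{tr}(\hat D_t(x)\hat D_s(\bar x))$ in place of $\dot\Sigma^{t,s}$. All other pairings contribute at most
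$$
\frac1n\sum_{k+l\text{ even}}\frac{C^{k+l+2}(k+l-1)!!}{k!\,l!}\le\frac Cn .
$$
The $k$th term of (6) has $k+1$ bounded factors. Replacing them one at a time by means of (17) costs at most $\Delta_n\sum_k(k+1)C^{k+1}/(k!)^2\le C\Delta_n$. This proves the first bound.

For the second, repeat the argument with $G$ in place of $\bar M_s$. The matrix $G$ is independent of $\hat W$ and corresponds to $l=0$. Hence only the term $k=0$ survives. ∎

**Proof of Theorem 1.** Put $\hat\Sigma^{t,s}=n^{-1}\langle\phi(h_t),\phi(\bar h_s)\rangle$. By (4),
$$
K_\theta=\sigma_v^2\hat\Sigma^{T,T}+\sigma_w^2\int_0^T\!\!\int_0^T\hat\Sigma^{t,s}q_t^\top\bar q_s\,ds\,dt+\sigma_0^2x^\top\bar x\,q_0^\top\bar q_0 .
$$
The error in the integrand is at most $\Gamma|\hat\Sigma^{t,s}-\Sigma^{t,s}|+C|q_t^\top\bar q_s-\sigma_v^2B^{t,s}|$. Apply Proposition 2 with exponent $2p$, Lemma 5, and the inequalities of Hölder and Minkowski. ∎

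## Appendix E. Strict Positive Definiteness

**Proof of Proposition 3.** The first inequality is the limit of the fact that $JJ^\top$ dominates the Gram matrix of its $v$-block.

Write $S(\rho)=\mathbb Eu_T\bar u_T$ for $\rho=x^\top\bar x$. By Proposition 2, $S(\rho)-\sigma_0^2\rho$ is the uniform limit of the continuous kernels $\sigma_w^2n^{-1}\mathbb E\,m_T^\top\bar m_T$. These are positive semidefinite in every dimension. By (F5), $S(\rho)=\sum_js_j\rho^j$ with $s_j\ge0$ and $s_1\ge\sigma_0^2$.

Let $a_k$ be the Hermite coefficients of $\phi(\sqrt{S(1)}\,\cdot)$. Infinitely many are nonzero, because a Lipschitz polynomial is affine. By (F4),
$$
\Sigma^*=\sigma_v^2\sum_ka_k^2\big(S(\rho)/S(1)\big)^k=\sum_kb_k\rho^k,
$$
where $b_k\ge0$, and $b_k>0$ whenever $a_k\ne0$. If no two inputs are antipodal, then $Q^{\circ k}\to I$, which proves the claim.

Otherwise $\phi$ is not odd. Choose $z$ with $\phi(z)+\phi(-z)\ne0$. For $\bar x=-x$, equation (5) gives
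$$
2\big(S(1)+S(-1)\big)=\sigma_w^2\,\mathbb E\Big(\int_0^T\big(\phi(u_t)+\phi(\bar u_t)\big)dt\Big)^2 .
$$
Here $\bar u_0=-u_0$. The process $(u_t-u_0,\bar u_t-\bar u_0)$ is centered Gaussian and independent of $u_0$. It has a continuous version, since $\mathbb E(u_t-u_s)^2\le C|t-s|^2$. A centered Gaussian measure on a separable Banach space charges every ball around zero. So, with positive probability, $(u,\bar u)$ is uniformly close to $(z,-z)$, and the displayed quantity is positive.

It follows that $s_j>0$ for some even $j$. Then both $b_k$ and $b_{k-1+j}$ are positive whenever $k\ge1$ and $a_k\ne0$. Thus $b_k,b_{k'}>0$ for arbitrarily large even $k$ and odd $k'$. Along such pairs $Q^{\circ k}+Q^{\circ k'}\to2I$, which completes the proof. ∎

## Appendix F. Global Convergence for General Data

By Markov's inequality, a random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$. Given $(U,W)$, the output $f(x_i;\theta^0)$ is centered Gaussian with variance at most $\Gamma$. Hence, for $p\le n$ and $R\le\sqrt n$, with high probability,
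$$
\|r^0\|\le C\sqrt{Np},\qquad\Gamma\le C\ \text{ on }\mathcal B_R\text{ for all training inputs}. \tag{19}
$$
We work on this event from now on.

**Proof of Lemma 1.** Fix an input, and let $A,v,D,M,q$ denote values at $\theta^0$. Put $P_T=\|v\|_\infty$ and $P_s=\|A^\top M_sv\|_\infty$ for $s<T$. Given $(U,W)$, each coordinate of $A^\top M_sv$ is centered Gaussian with variance at most $\Gamma$. Since $n^{1/p}\le e$, we get $\|P_s\|_{L^{2p}}\le C\sqrt p$.

Subtract the integral equations for $\tilde q$ and $q$. The changes of $A$ and $v$ contribute $O(\varrho)$. The changes of the gates contribute $\sigma_vn^{-1/2}(\tilde D_T-D_T)v$ and $(\tilde D_s-D_s)A^\top q_s$. By Grönwall's inequality, (10) and (18),
$$
\begin{aligned}
\sup_t\|\tilde q_t-q_t\|&\le C\varrho+C\int P_s\,n^{-1/2}\|\tilde D_s-D_s\|_F\,d\nu\\
&\le C\varrho+C\int P_s\Big(\varrho+\sqrt{\pi_s(\gamma)}+\varrho/\gamma\Big)d\nu .
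\end{aligned}
$$
For smooth $\phi$, the two terms involving $\gamma$ are absent. The last line does not depend on $\theta,\theta'$. Its $L^p$ norm is at most $C\Xi$, by (16) and $\varrho\le\gamma^{3/2}$. Markov's inequality and a union bound over the inputs give the estimate for $\tilde q$. The estimate for $g$ follows from (4) and (10). ∎

**Proof of Theorem 2.** Let $\varepsilon'=c\varepsilon^2$ and $R=C\varepsilon^{-1}\sqrt{Np/\lambda_0}$. Write $J_0=J(\theta^0)$ and $H=J_0J_0^\top$, and let $J(\theta,\theta')$ have rows $g(x_i;\theta,\theta')^\top$.

Since $\lambda_0\le C$, the width condition gives $p\le n$ and $R\le\sqrt n$. It also gives $N\Delta_n\le c\varepsilon'\lambda_0$ and $N\Xi^2\le c\varepsilon'^2\lambda_0$. By Theorem 1 and Lemma 1, with high probability,
$$
\|H-H^\infty\|\le\varepsilon'\lambda_0,\qquad\|J(\theta,\theta')-J_0\|\le\varepsilon'\sqrt{\lambda_0}\quad\text{for all }\theta,\theta'\in\mathcal B_R .
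$$

Suppose $\theta^k,\theta^{k+1}\in\mathcal B_R$. Put $r=r^k$, $J=J(\theta^k)$, $\tilde J=J(\theta^k,\theta^{k+1})$ and $s=\|J_0^\top r\|\ge\sqrt{\lambda_0/2}\,\|r\|$. Proposition 1 gives the exact recursion
$$
r^{k+1}=r-\eta\tilde JJ^\top r .
$$
Both $J^\top r$ and $\tilde J^\top r$ are within $2\varepsilon's$ of $J_0^\top r$. Moreover, $\|\tilde JJ^\top r-Hr\|\le C\varepsilon'\sqrt\Lambda\,s$ and $\|Hr\|\le\sqrt{2\Lambda}\,s$. Expanding the square and using $\eta\Lambda\le2$,
$$
\|r\|^2-\|r^{k+1}\|^2\ge r^\top\eta H\big((2-C\varepsilon')I-\eta H\big)r .
$$
Each eigenvalue of $H$ is within a factor $1\pm\varepsilon'$ of an eigenvalue $\lambda$ of $H^\infty$. We have $2-\eta\lambda\ge\varepsilon$ and $\beta_\eta=\min_\lambda\eta\lambda(2-\eta\lambda)$. Therefore
$$
\|r\|^2-\|r^{k+1}\|^2\ge\max\big\{(1-\varepsilon)\beta_\eta\|r\|^2,\ \tfrac12\varepsilon\eta s^2\big\}.
$$
The first bound is the claimed contraction. The second gives
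$$
\|\theta^{k+1}-\theta^k\|\le2\eta s\le\frac{C}{\varepsilon\sqrt{\lambda_0}}\big(\|r^k\|-\|r^{k+1}\|\big).
$$

It remains to check that the iterates stay in the ball. If $\theta^0,\dots,\theta^k\in\mathcal B_R$, telescoping bounds their path length by $C\|r^0\|/(\varepsilon\sqrt{\lambda_0})$. The next step has length at most $2\eta s\le C\|r^0\|/\sqrt\Lambda$. By (19) and the choice of $R$, we get $\theta^{k+1}\in\mathcal B_R$. Induction proves both claims. ∎

## Appendix G. Global Convergence at Subquadratic Width

### G.1 Proof of Proposition 4

*Step 1: two Hermite degrees.* By (5), $u_t-u_0$ is a centered Gaussian independent of $\xi=u_0/\sigma_0$. Consider
$$
\Phi(z)=\int_0^T\mathbb E\phi(z+u_t-u_0)\,dt,\qquad\Psi(z)=\mathbb E\phi'(z+u_T-u_0).
$$
The function $\Phi$ is Lipschitz and $\Psi$ is bounded. If either were a polynomial, then $\Phi'$ or $\Psi$ would be constant. Both are convolutions of $\phi'$ with a finite positive measure whose Fourier transform is positive. After one more convolution with a Gaussian density, (F6) would make $\phi'$ constant, contrary to Assumption 1.

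Hence there are $k_1,k_2\ge k_0$, depending only on $k_0$ and the model constants, such that
$$
\alpha_t:=\mathbb E\phi(u_t)\mathrm{He}_{k_1}(\xi),\qquad\alpha:=\int_0^T\alpha_t\,dt\ne0,\qquad\beta:=\sigma_v\mathbb E\phi'(u_T)\mathrm{He}_{k_2}(\xi)\ne0 .
$$
By (F8), $\|Q^{\circ k}-I\|\le1/2$ for every $k\ge k_0$.

*Step 2: test vectors.* Using the initial weights, define
$$
z_j=Ux_j,\qquad a_j=n^{-1/2}\,v\circ\mathrm{He}_{k_2}(z_j),\qquad b_j=n^{-1/2}\,\mathrm{He}_{k_1}(z_j).
$$
Let $\mathsf A,\mathsf B$ be the $n\times N$ matrices with columns $a_j$ and $b_j$. Each has independent rows, and their expected Gram matrices are $Q^{\circ k_2}$ and $Q^{\circ k_1}$.

With high probability, all their rows have squared norm at most $p^CN/n$. Apply (F7) to the outer products of the rows, setting to zero those that violate this bound. For $n\ge p^CN$, with a larger $C$, we get $\|\mathsf A\|,\|\mathsf B\|\le4$ with high probability.

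Let $Y_0$ have rows $\mathrm{vec}(0,a_jb_j^\top,0)^\top$. Since $Y_0Y_0^\top=(\mathsf A^\top\mathsf A)\circ(\mathsf B^\top\mathsf B)$, we have $\|Y_0\|\le16$. By (4),
$$
J(\theta)Y_0^\top=\sigma_w\int_0^TP^t\circ F^t\,dt,\qquad P^t_{ij}=\langle q_t(x_i),a_j\rangle,\quad F^t_{ij}=\frac{\langle\phi(h_t(x_i)),b_j\rangle}{\sqrt n}, \tag{20}
$$
where $q_t$ and $h_t$ are evaluated at $\theta$. Put $E^t=P^t-\beta Q^{\circ k_2}$ and $G^t=F^t-\alpha_tQ^{\circ k_1}$.

*Step 3: errors at initialization.* We first show that
$$
\|P^t_{ii}-\beta\|_{L^p}+\|F^t_{ii}-\alpha_t\|_{L^p}\le p^Cn^{-1/4}. \tag{21}
$$
Clip the arguments of the two Hermite polynomials to $[-4p,4p]$. At a standard Gaussian argument, this changes them by at most $p^Ce^{-2p}\le p^C/n$ in $L^{2p}$. By (10), the effect on (21) is at most $p^C/n$. After division by $p^C$, the clipped polynomials are bounded by one and are $1$-tame as functions of $h_0=\sigma_0z_i$.

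Proposition 2 now gives the estimate for $F^t_{ii}$. For $P^t_{ii}$, apply the second part of Lemma 5 and then Proposition 2, replacing $\phi'$ by $\psi_\gamma$ as in the proof of (17). This proves (21).

For $j\ne i$, condition on $(z_i,W,v)$, which determines $h_t(x_i)$ and $q_t(x_i)$. Write $z_j=Q_{ij}z_i+(1-Q_{ij}^2)^{1/2}w$ with $w$ an independent standard Gaussian vector. By (F4), the conditional means of $P^t_{ij}$ and $F^t_{ij}$ are $Q_{ij}^{k_2}P^t_{ii}$ and $Q_{ij}^{k_1}F^t_{ii}$. Their gradients in $w$ have norm at most
$$
\Gamma n^{-1/2}\big(\|v\|_\infty\|\mathrm{He}_{k_2}'(z_j)\|_\infty+\|\mathrm{He}_{k_1}'(z_j)\|_\infty\big),
$$
which is at most $p^C/\sqrt n$ in $L^p$. By (F1) and (21), for all $i,j$,
$$
\|E^t_{ij}\|_{L^p}+\|G^t_{ij}\|_{L^p}\le p^C\big(n^{-1/4}|Q_{ij}|^{k_0}+n^{-1/2}\big).
$$
Let $\Theta_t$ be the largest norm of a row or column of $E^t$ or $G^t$ at initialization. We have $\sum_jQ_{ij}^{2k_0}\le9/4$ and $N^{1/p}\le e$. By the inequalities of Minkowski and Markov, with high probability,
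$$
\Big(\int_0^T\Theta_t^2\,dt\Big)^{1/2}\le\varepsilon_0:=p^C\big(n^{-1/4}+\sqrt{N/n}\big).
$$

*Step 4: errors on the ball.* Move from $\theta^0$ to any $\theta\in\mathcal B_R$. Row $i$ of $P^t$ changes by $\mathsf A^\top(q_t(x_i;\theta)-q_t(x_i;\theta^0))$, which has norm at most $C\Xi$ by Lemma 1. Similarly, each row of $F^t$ changes by at most $C\varrho\le C\Xi$. Each column of $F^t$ therefore changes by at most $C\sqrt N\varrho$. Now write
$$
P^t\circ F^t-\alpha_t\beta Q^{\circ(k_1+k_2)}=\beta\,G^t\circ Q^{\circ k_2}+E^t\circ F^t .
$$
Apply (F8) to both products and integrate. By (20),
$$
\big\|J(\theta)Y_0^\top-\sigma_w\alpha\beta Q^{\circ(k_1+k_2)}\big\|\le C(\varepsilon_0+\Xi)\big(1+\varepsilon_0+\sqrt N\varrho\big). \tag{22}
$$
For $R=C_1\sqrt{Np}$ and $n\ge p^CN$, the right side is at most $p^C(1+N/\sqrt n)$ times
$$
(N/n)^{1/2}+n^{-1/4}\quad\text{if }\phi\text{ is smooth},\qquad(N/n)^{1/6}+n^{-1/8}\quad\text{otherwise}.
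$$
The products with $N/\sqrt n$ are $N^{3/2}/n+N/n^{3/4}$ and $N^{7/6}/n^{2/3}+N/n^{5/8}$, respectively. So under (8), with a large enough exponent $C$, the right side of (22) is at most $\sigma_w|\alpha\beta|/4$.

Since $Q^{\circ(k_1+k_2)}\succeq I/2$, condition (7) holds with
$$
Y=\operatorname{sign}(\alpha\beta)Y_0/16,\qquad\sqrt\mu=\min\{1,\sigma_w|\alpha\beta|/64\}.
$$
At $\theta=\theta^0$, the terms $\Xi$ and $\varrho$ are absent from (22), so $n\ge p^CN$ suffices. ∎

### G.2 Descent over Blocks of Steps

**Lemma 6.** *Suppose (7), (9) and (19) hold, with $\mu\le1$ and $R\ge5\|r^0\|/\sqrt\mu$. Then, for all $k$,*
$$
\|\theta^k-\theta^0\|\le5\|r^0\|/\sqrt\mu,\qquad L(\theta^k)\le2(1-\eta\mu/4)^kL(\theta^0).
$$

*Proof.* Group the steps into blocks of length $\ell$, and put $\tau=\ell\eta$. For smooth $\phi$, take $\ell=1$. Otherwise take $\ell=m^{m^2}$, where $m=\lceil C_2(N/\mu)^2\rceil$ and $C_2$ is large. In both cases (9) makes $N\tau$ smaller than any prescribed constant. In the second case $\log\ell\le C(N/\mu)^5$, so (9) also gives
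$$
\tau\le\frac{c\mu}{N^2(1+\|r^0\|)}. \tag{23}
$$

Consider a block that starts within $4\|r^0\|/\sqrt\mu$ of $\theta^0$, with a residual $r\ne0$ satisfying $\|r\|\le\|r^0\|$. On $\mathcal B_R$, both $\|J\|$ and the Lipschitz constant of the residual are at most $C\sqrt N$. Induction within the block gives
$$
\|\theta^{k+1}-\theta^k\|\le s:=C\eta\sqrt N\|r\|,\qquad\|r^k-r\|\le CN\tau\|r\|. \tag{24}
$$
In particular $\ell s\le\|r\|$, so the block stays in $\mathcal B_R$.

Let $\mathsf d$ be the displacement over the block and $r^+$ its final residual. By (7) and (24),
$$
-\langle\mathsf d,Y^\top r\rangle=\eta\sum_k(r^k)^\top J(\theta^k)Y^\top r\ge\tfrac12\tau\sqrt\mu\,\|r\|^2.
$$
For $\ell=1$ this is immediate. Otherwise the error from replacing $r^k$ by $r$ is at most $CN^{3/2}\tau^2\|r\|^2$, which (23) controls. Thus
$$
\|\mathsf d\|\ge\tfrac12\tau\sqrt\mu\,\|r\|. \tag{25}
$$
We will show that
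$$
\|r^+\|^2\le\|r\|^2-\|\mathsf d\|^2/\tau. \tag{26}
$$

These two inequalities prove the lemma. They give $\|\mathsf d\|\le4(\|r\|-\|r^+\|)/\sqrt\mu$, so by telescoping every block starts as assumed. They also show that each block multiplies the loss by at most $1-\tau\mu/4\le(1-\eta\mu/4)^\ell$. By (24), the factor $2$ covers the iterates inside a block.

*Proof of (26) for smooth $\phi$.* Here $\mathsf d=-\eta J^\top r$. Lemma 2 gives $\|r^+-r-J\mathsf d\|\le C\sqrt N\|\mathsf d\|^2$, and we also have $\|r^+-r\|\le C\sqrt N\|\mathsf d\|$. Hence
$$
\|r^+\|^2\le\|r\|^2-2\|\mathsf d\|^2/\eta+C(N+\sqrt N\|r\|)\|\mathsf d\|^2,
$$
and (9) gives (26).

*Proof of (26) with kinks.* Let $\mathsf z^k$ collect the vectors $h_t(x_i;\theta^k)$ and $(h_t(x_i;\theta^k)-\zeta)_+$, over all $t,i,\zeta$. Regard it as an element of the Hilbert space in which squared norms are summed over $\zeta$, integrated against $\nu$ and averaged over $i$. By (10) and (24), $\|\mathsf z^{k+1}-\mathsf z^k\|\le Cs$.

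For $0\le j\le m^2$, partition the block into intervals $I=[a,b]$ of length $m^j$. Let $\mathcal E_j$ be the mean squared norm of the slopes $(\mathsf z^b-\mathsf z^a)/|I|$. The slope of $I$ is the mean of the slopes of its $m$ children. If $\mathrm{Var}_I$ is their variance, then $\mathcal E_{j-1}-\mathcal E_j$ is the mean of $\mathrm{Var}_I$ at level $j$. Since $0\le\mathcal E_j\le Cs^2$, this mean is at most $Cs^2/m^2$ at some level $j\ge1$. Fix that level.

For $k\in I$, put $\vartheta=(k-a)/|I|$. Comparing $k$ with the nearest endpoint of a child gives
$$
\|(1-\vartheta)\mathsf z^a+\vartheta\mathsf z^b-\mathsf z^k\|\le|I|\big(\sqrt{\mathrm{Var}_I}+Cs/m\big)=:|I|s\,\epsilon_I . \tag{27}
$$
The mean of $\epsilon_I$ over the intervals is at most $C/m$.

We now bound the error $e^\zeta$ of Lemma 2, with base point $\theta^k$. Let $\varphi=(\cdot-\zeta)_+$ and work coordinatewise. By convexity,
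$$
R_a=\varphi(h^a)-\varphi(h^k)-\varphi'(h^k)(h^a-h^k)\ge0,
$$
and likewise $R_b\ge0$. Since $e^\zeta=R_b-R_a$,
$$
\begin{aligned}
\min(\vartheta,1-\vartheta)|e^\zeta|&\le(1-\vartheta)R_a+\vartheta R_b\\
&\le|(1-\vartheta)\varphi(h^a)+\vartheta\varphi(h^b)-\varphi(h^k)|+|(1-\vartheta)h^a+\vartheta h^b-h^k|.
\end{aligned}
$$
We also have $|e^\zeta|\le|h^b-h^a|$. By (27), the Hilbert norm of $(e^\zeta)_\zeta$ is therefore at most
$$
C|I|s\min\Big\{1,\frac{\epsilon_I}{\min(\vartheta,1-\vartheta)}\Big\}.
$$
Using $\min(1,z)\le\sqrt z$ for $k\ne a$, its average over $a\le k<b$ is at most $C|I|s(\sqrt{\epsilon_I}+1/m)$.

Let $J_I$ be the mean of $J(\theta^k)$ over $a\le k<b$, and let $\mathsf d_I=\theta^b-\theta^a$. Averaging Lemma 2 over $k$ gives
$$
\|r^b-r^a-J_I\mathsf d_I\|\le C\sqrt N|I|s\big(\sqrt{\epsilon_I}+1/m+\ell s\big).
$$
The update rule and (24) give
$$
\big\|J_I^\top r+\mathsf d_I/(\eta|I|)\big\|\le CN^{3/2}\tau\|r\|.
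$$
Pair the first estimate with $r$ and the second with $\mathsf d_I$, and sum over $I$. Cauchy–Schwarz gives $\sum_I\|\mathsf d_I\|^2/(\eta|I|)\ge\|\mathsf d\|^2/\tau$. Since $\ell s=C\tau\sqrt N\|r\|$ and $\|r^+-r\|\le CN\tau\|r\|$, we obtain
$$
\|r^+\|^2\le\|r\|^2-\frac{2\|\mathsf d\|^2}\tau+C\tau\|r\|^2\Big(\frac N{\sqrt m}+N^2\tau+N^{3/2}\tau\|r\|\Big).
$$
By the choice of $m$ and (23), the last term is at most $\tau\mu\|r\|^2/4$. By (25), this is at most $\|\mathsf d\|^2/\tau$, which proves (26). ∎

**Proof of Theorem 3.** The constant $\mu$ in Proposition 4 does not depend on $C_1$. By (19), we can therefore choose $C_1$ so that $R\ge5\|r^0\|/\sqrt\mu$. Apply Proposition 4 and Lemma 6. ∎

**Proof of Corollary 1.** Let $J_v(\theta)$ be the $v$-block of $J(\theta)$, and put $H_v=J_v(\theta^0)J_v(\theta^0)^\top$. By Proposition 2, $H_v\succeq\frac94\mu I$ with high probability. Let $Y$ equal $H_v^{-1/2}J_v(\theta^0)$ on the $v$-block and zero elsewhere. Then $\|Y\|=1$ and $J(\theta^0)Y^\top=H_v^{1/2}\succeq\frac32\sqrt\mu\,I$.

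For $R=C\sqrt{Np/\mu}$, the width condition and (10) give
$$
\|J_v(\theta)-J_v(\theta^0)\|\le CR\sqrt{N/n}\le\tfrac12\sqrt\mu\qquad\text{on }\mathcal B_R.
$$
So (7) holds, and Lemma 6 applies. ∎

## Appendix H. Related Works

**Infinite-depth models.** The closest work is Gao et al. (2025), from which we take the model, the limiting kernels and the reduction of positive definiteness to the NNGP kernel. Ling et al. (2023) prove convergence for ReLU equilibrium models at width $\tilde O(N^3/\lambda^2)$, where $\lambda$ is the least eigenvalue of the limiting feature kernel. They assume a weight variance small enough to give a contraction. Marion et al. (2024) obtain linear width for gradient flow on a different continuous-depth model, with depth-dependent weights, a residual branch initialized at zero, and sufficiently small labels.

**Width at finite depth.** Nguyen (2021) obtains cubic width for deep ReLU networks under LeCun initialization, and linear width under other initializations. Bombari et al. (2022) reach sublinear width with a specially chosen initialization. For two layers, Munteanu et al. (2022) obtain width $O(N^2/\lambda_0^2)$ for ReLU with a coupled initialization. Song et al. (2021) obtain $\tilde O(N^{3/2})$ parameters for smooth activations, assuming $\|y\|\le1$ and a bound on the output weights during training. These results do not cover a matrix shared over continuous depth.

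**Finite-width kernels.** Agazzi et al. (2026) prove quantitative limits for tensor programs with weight sharing, and arXiv:2612.37191 treats backward passes and finitely many gradient steps. Both concern finite programs, while we need continuous depth and unboundedly many steps. Equation (5) is a dynamical mean-field equation of the kind introduced by Sompolinsky et al. (1988), and deleting a neuron is the cavity method of that literature. Arnese and Hu (2026) prove quantitative propagation of chaos for related Langevin dynamics.

**Techniques.** The proof of Theorem 2 follows the NTK scheme of Jacot et al. (2018), Du et al. (2019) and Lee et al. (2019). Counting coordinates near a kink comes from Du et al., and the path-length argument from Oymak and Soltanolkotabi (2019). Hermite expansions and entrywise products are standard tools for kernels at initialization (Daniely et al., 2016; Nguyen et al., 2021). Proposition 4 uses them to control the Jacobian on a whole ball. The choice of scale in Lemma 6 is a discrete form of quantitative differentiation (Dorronsoro, 1985).
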